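\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\cplus}{\mathbb C^{+}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\AB}{A\&B}
\newcommand{\CD}{C\&D}
\newcommand{\TF}{\widehat{\mathfrak D}}
\newcommand{\tphi}{\widetilde\varphi}
\newcommand{\half}{\tfrac12}
\newcommand{\dom}[1]{\operatorname{dom}(#1)}
\newcommand{\res}[1]{\operatorname{res}(#1)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

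\begin{document}

\title[De Branges--Rovnyak realizations: a short proof]{A short proof of the de Branges--Rovnyak realization theorems on the complex right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{47A48, 93B15, 47B32, 47B44}
\keywords{Schur function, right half-plane, functional model, de Branges--Rovnyak space, system node, dissipative operator}

\begin{abstract}
Ball, Kurula, Staffans and Zwart showed that every Schur function on the right half-plane, with values in the bounded operators between two separable Hilbert spaces, has an observable co-energy-preserving realization and a controllable energy-preserving realization on de Branges--Rovnyak spaces, each unique up to unitary similarity. We give a short self-contained proof of both theorems. Adjoining the input and output spaces to the state space turns the controllable model into a single dissipative operator. The Lumer--Phillips theorem for this operator shows at once that the model and its adjoint are system nodes and that the model is maximal, and maximality gives uniqueness. No Cayley transformation and no earlier result on passive system nodes is used.
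\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By the work of de Branges and Rovnyak \cite{dBR}, a contractive holomorphic operator function on the unit disk can be written as $D+zC(1-zA)^{-1}B$, where $\sbm{A&B\\C&D}$ is an explicit co-isometry whose state space is a reproducing kernel Hilbert space. There is a dual isometric model, and the two models are unique up to unitary similarity among observable co-isometric and controllable isometric realizations, respectively; see \cite{ADRS}.

On the right half-plane $\cplus$ the corresponding formula is
\begin{equation}\label{eq:formal}
 \varphi(\mu)=D+C(\mu-A)^{-1}B .
\end{equation}
Here $A$, $B$ and $C$ may be unbounded and $D$ need not exist. The block matrix is therefore replaced by a \emph{system node}, a closed operator $S=\sbm{\AB\\\CD}$ for which \eqref{eq:formal} can be given a meaning. The definitions are recalled in Section \ref{sec:nodedef}.

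Let $\cU$ and $\cY$ be separable Hilbert spaces. The Schur class $\cS(\cplus;\cU,\cY)$ consists of the holomorphic functions $\varphi:\cplus\to\cB(\cU,\cY)$ with $\|\varphi(\mu)\|\le1$ for all $\mu$. For such a function, let $\cH_o$ and $\cH_c$ be the Hilbert spaces with reproducing kernels
\begin{equation}\label{eq:kernels}
 K_o(\mu,\lambda)=\frac{1-\varphi(\mu)\varphi(\lambda)^*}{\mu+\overline\lambda},
 \qquad
 K_c(\mu,\lambda)=\frac{1-\varphi(\overline\mu)^*\varphi(\overline\lambda)}{\mu+\overline\lambda}.
\end{equation}
Our purpose is to give a simpler proof of the two main theorems of Ball, Kurula, Staffans and Zwart \cite[Thms 1.6 and 1.7]{BKSZ}, which read as follows.

\begin{thm}\label{thm:obs}
Let $\varphi\in\cS(\cplus;\cU,\cY)$. Let $\dom{S_o}$ be the set of pairs $\sbm{x\\u}\in\sbm{\cH_o\\\cU}$ for which there is a $y\in\cY$ such that the function
\begin{equation}\label{eq:zo}
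 z(\mu):=\mu x(\mu)+\varphi(\mu)u-y,\qquad \mu\in\cplus,
\end{equation}
belongs to $\cH_o$. This $y$ is unique, namely
\begin{equation}\label{eq:yo}
 y=\lim_{\re\eta\to\infty}\big(\eta x(\eta)+\varphi(\eta)u\big).
\end{equation}
The operator $S_o:\sbm{x\\u}\mapsto\sbm{z\\y}$ is densely defined and has the following properties:
\begin{enumerate}
\item It is an observable co-energy-preserving system node.
\item Its transfer function equals $\varphi$ on $\cplus$.
\item For every observable co-energy-preserving realization $S$ of $\varphi$, with state space $\cX$, there is a unitary $\Delta:\cH_o\to\cX$ such that $\sbm{\Delta&0\\0&1}$ maps $\dom{S_o}$ one-to-one onto $\dom S$ and
\[
 \bbm{\Delta&0\\0&1_\cY}S_o=S\bbm{\Delta&0\\0&1_\cU}.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:contr}
Let $\varphi\in\cS(\cplus;\cU,\cY)$. There is an operator $S_c:\sbm{\cH_c\\\cU}\supset\dom{S_c}\to\sbm{\cH_c\\\cY}$ such that, for all $\sbm{x\\u}\in\dom{S_c}$ and $\lambda\in\cplus$,
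\begin{equation}\label{eq:Sc}
 S_c\bbm{x\\u}=
 \bbm{\mu\mapsto-\mu x(\mu)-\varphi(\overline\mu)^*\gamma_\lambda
 +\big(1-\varphi(\overline\mu)^*\varphi(\overline\lambda)\big)u\\
 \gamma_\lambda+\varphi(\overline\lambda)u}
\end{equation}
with a vector $\gamma_\lambda\in\cY$ uniquely determined by $\lambda$ and $\sbm{x\\u}$, and which has the following properties:
\begin{enumerate}
\item It is a controllable energy-preserving system node.
\item Its transfer function equals $\varphi$ on $\cplus$.
\item For every controllable energy-preserving realization $S$ of $\varphi$, with state space $\cX$, there is a unitary $\Delta:\cH_c\to\cX$ such that $\sbm{\Delta&0\\0&1}$ maps $\dom{S_c}$ one-to-one onto $\dom S$ and
\begin{equation}\label{eq:intertw}
 \bbm{\Delta&0\\0&1_\cY}S_c=S\bbm{\Delta&0\\0&1_\cU}.
\end{equation}
\end{enumerate}
\end{thm}

The proof in \cite{BKSZ} defines $S_c$ on kernel functions and then draws on several parts of the general theory. That $S_c$ is a system node is deduced from Staffans' results on maximal scattering dissipative operators \cite{Staf13}, by way of the internal Cayley transformation. The observable model is reached through the duality theory of system nodes \cite{StafBook}. Formula \eqref{eq:Sc} comes from a theorem of Malinen, Staffans and Weiss \cite{MSW}. For uniqueness, a core of the competing realization is identified \cite[Lemma 3.5]{BKSZ}, and graph-norm approximations are carried out in both directions.

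There are two other routes. Following Arov and Nudelman \cite{ArNu}, one can pass to the disk. This requires the disk theorems, the correspondence between discrete-time and continuous-time systems, and a translation of the formulas back to $\cplus$. One can also specialize the state/signal models of Arov, Kurula and Staffans \cite{AKS}, as outlined in \cite[Sect.\ 7]{BKSZ}. Conservative realizations are treated in \cite{BaSt} and in \cite{BKS}; the latter paper builds on \cite{BKSZ}.

We replace all of this by one device. Given an operator $S:\sbm{x\\u}\mapsto\sbm{z\\y}$, consider on the sum of the state, input and output spaces the operator
\begin{equation}\label{eq:L}
 L_S\bbm{x\\u\\v}:=\bbm{z\\-\half u\\y-\half v},
 \qquad \bbm{x\\u}\in\dom S,\quad v\in\cY .
\end{equation}
Completing a square shows that the energy inequality for $S$ makes $L_S$ dissipative. Since $L_S$ is a bounded perturbation of $S$ padded with zeros, its adjoint is $L_{S^*}$, up to the order of the components. Hence a single application of the Lumer--Phillips theorem shows that $S_c$ is a system node, that its adjoint is one too, and that $S_c$ has no proper energy-preserving extension. The last fact removes the need for a core of the competing realization. Formula \eqref{eq:Sc} is just the energy identity tested against a kernel function. Apart from textbook facts on semigroups and reproducing kernels, everything is proved below.

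The definition of $S_c$ on kernel functions, the definition of $\Delta$, and the computation of $S_o$ as an adjoint are taken from \cite{BKSZ}; the underlying ``lurking isometry'' argument is also that of \cite{BaSt}. The conclusions of our Proposition \ref{prop:key} are known from \cite{Staf13,StafBook}; see \cite[Lemma 3.8 and Prop.\ 3.10]{BKSZ} and \cite[Lemma 2.1]{BKS}. Our contribution is its proof by means of $L_S$, and the resulting shorter path to the two theorems. Encoding a system in one generator on a larger space is an established idea: the Lax--Phillips semigroup adjoins whole spaces of input and output signals to the state \cite{StWe,BoEn}, whereas \eqref{eq:L} adjoins one vector of each kind. Also close in spirit is the elementary argument of Kurula and Zwart \cite[Thm 3.1]{KuZw}, which obtains a passive system node from a maximal dissipative operator through the external Cayley transformation when $\cU=\cY$.

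\medskip\noindent
{\bf Notation.} Inner products $\ip\cdot\cdot$ are linear in the first argument. Elements of orthogonal sums are written as columns or as tuples. The domain and resolvent set of $A$ are $\dom A$ and $\res A$. A right half-plane is a set $\{\lambda\mid\re\lambda>\omega\}$. We put $\tphi(\mu):=\varphi(\overline\mu)^*$, so that $\tphi\in\cS(\cplus;\cY,\cU)$.

\section{The state spaces $\cH_o$ and $\cH_c$}\label{sec:spaces}

A positive kernel $K$ determines a Hilbert space of functions in which the functions $K(\cdot,\lambda)v$ span a dense subspace and $\ip{x}{K(\cdot,\lambda)v}=\ip{x(\lambda)}v$; see \cite{Aron,ADRS}. Passing from $\varphi$ to $\tphi$ interchanges $K_o$ and $K_c$. The following standard lemma is all that we need about these kernels.

\begin{lem}\label{lem:kernels}
For $\varphi\in\cS(\cplus;\cU,\cY)$, the kernels \eqref{eq:kernels} are positive. Every $x$ in $\cH_o$ or $\cH_c$ is holomorphic and satisfies
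\begin{equation}\label{eq:decay}
 \|x(\mu)\|\le\frac{\|x\|}{\sqrt{2\re\mu}},\qquad\mu\in\cplus .
\end{equation}
\end{lem}

\begin{proof}
It suffices to treat $K_o$. Multiplication by $\varphi$ is a contraction $M$ from $H^2(\cplus;\cU)$ to $H^2(\cplus;\cY)$. These Hardy spaces have reproducing kernel $1/(\mu+\overline\lambda)$, so $M^*$ sends $y/(\cdot+\overline\lambda)$ to $\varphi(\lambda)^*y/(\cdot+\overline\lambda)$. For a finite sum $f=\sum_j y_j/(\cdot+\overline{\lambda_j})$ we get
\[
 \sum_{i,j}\ip{K_o(\lambda_i,\lambda_j)y_j}{y_i}=\|f\|^2-\|M^*f\|^2\ge0 .
\]
Next, $\|K_o(\cdot,\mu)v\|^2=\ip{K_o(\mu,\mu)v}v\le\|v\|^2/(2\re\mu)$, and the Cauchy--Schwarz inequality gives \eqref{eq:decay}. By \eqref{eq:decay}, every $x\in\cH_o$ is a locally uniform limit of linear combinations of kernel functions, and these are holomorphic.
\end{proof}

\section{System nodes and dissipative operators}\label{sec:nodes}

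\subsection{Definitions}\label{sec:nodedef}

We use the terminology of \cite{BKSZ,StafBook}. Suppose that $A$ generates a $C_0$-semigroup on a Hilbert space $\cX$. Let $\cX_{-1}$ be the completion of $\cX$ in the norm $\|(\beta-A)^{-1}x\|$, for some $\beta\in\res A$, and let $A|_\cX\in\cB(\cX,\cX_{-1})$ be the continuous extension of $A$. For $\lambda\in\res A$, the operator $\lambda-A|_\cX$ is an isomorphism of $\cX$ onto $\cX_{-1}$ which maps $\dom A$ onto $\cX$. In particular, $A|_\cX x\in\cX$ if and only if $x\in\dom A$.

\begin{defn}\label{def:node}
A linear operator $S=\sbm{\AB\\\CD}:\sbm{\cX\\\cU}\supset\dom S\to\sbm{\cX\\\cY}$ is a \emph{system node} if:
\begin{enumerate}
\item $S$ is closed.
\item The \emph{main operator} $Ax:=\AB\sbm{x\\0}$, defined whenever $\sbm{x\\0}\in\dom S$, generates a $C_0$-semigroup on $\cX$.
\item There is a $B\in\cB(\cU,\cX_{-1})$ such that $\sbm{x\\u}\in\dom S$ if and only if $A|_\cX x+Bu\in\cX$, and then $\AB\sbm{x\\u}=A|_\cX x+Bu$.
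\end{enumerate}
\end{defn}

Let $S$ be a system node and put $Cx:=\CD\sbm{x\\0}$ for $x\in\dom A$. For $\lambda\in\res A$, define
\[
 b(\lambda):=(\lambda-A|_\cX)^{-1}B,\qquad
 c(\lambda):=C(\lambda-A)^{-1},\qquad
 \TF(\lambda):=\CD\bbm{b(\lambda)\\1}.
\]
The equation $A|_\cX x+Bu=\lambda x$ has the unique solution $x=b(\lambda)u$. Hence the \emph{transfer function} $\TF$ is well defined, and
\begin{equation}\label{eq:exp}
 S\bbm{x\\u}=\bbm{\lambda x\\y}
 \quad\Longleftrightarrow\quad
 x=b(\lambda)u\ \text{ and }\ y=\TF(\lambda)u .
\end{equation}
If $S\sbm{x\\u}=\sbm{z\\y}$, subtracting \eqref{eq:exp} shows that $x_0:=x-b(\lambda)u$ lies in $\dom A$, with $(\lambda-A)x_0=\lambda x-z$ and $Cx_0=y-\TF(\lambda)u$. Thus
\begin{equation}\label{eq:output}
 y=c(\lambda)(\lambda x-z)+\TF(\lambda)u .
\end{equation}
The domain of $S$ is dense, since it contains $\sbm{\dom A\\0}$ and all $\sbm{b(\lambda)u\\u}$. Therefore $S^*$ exists and $S^{**}=S$.

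The node $S$ is a \emph{realization} of $\varphi$ if $\TF=\varphi$ on some right half-plane. Let $\rho_\infty(A)$ be the component of $\res A$ containing a right half-plane. The node is \emph{controllable} if the ranges of the $b(\lambda)$, $\lambda\in\rho_\infty(A)$, span a dense subspace of $\cX$. It is \emph{observable} if the null spaces of the $c(\lambda)$, $\lambda\in\rho_\infty(A)$, have trivial intersection. The operators $b(\lambda)$ and $c(\lambda)$ are bounded, the latter by the closed graph theorem, and they are holomorphic in $\lambda$ by the resolvent identity. By the identity theorem, we may thus replace $\rho_\infty(A)$ in both definitions by any right half-plane contained in $\res A$.

Now let $S$ be any linear operator from a subspace of $\sbm{\cX\\\cU}$ to $\sbm{\cX\\\cY}$. Its graph consists of the quadruples $g=(x,u,z,y)$ with $S\sbm{x\\u}=\sbm{z\\y}$. On $\cX\oplus\cU\oplus\cX\oplus\cY$ we have the bounded Hermitian form
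\[
 [g,g']:=\ip z{x'}+\ip x{z'}-\ip u{u'}+\ip y{y'},
 \qquad
 [g,g]=2\re\ip zx-\|u\|^2+\|y\|^2 .
\]
We call $S$ \emph{scattering dissipative} if $[g,g]\le0$ on its graph, and \emph{energy preserving} if $[g,g]=0$ on its graph. In the second case, $[g,g']=0$ for all $g,g'$ in the graph, by polarization. A system node is \emph{co-energy preserving} if its adjoint is an energy-preserving system node.

\subsection{Reduction to a dissipative operator}

An operator $L$ in a Hilbert space is \emph{dissipative} if $\re\ip{L\xi}\xi\le0$ on $\dom L$, and \emph{m-dissipative} if in addition $a-L$ is onto for some $a>0$. A dissipative $L$ satisfies $\|(a-L)\xi\|\ge a\|\xi\|$ for $a>0$. So $a-L$ is injective, and its range is closed if $L$ is closed. An m-dissipative operator has no proper dissipative extension, because a surjection has no proper injective extension. We use the following textbook result; see \cite[Ch.\ 1, Thms 4.3 and 4.6, Cors 3.6 and 10.6]{Pazy}.

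\begin{thm}[Lumer--Phillips]\label{thm:LP}
An operator in a Hilbert space is m-dissipative if and only if it generates a $C_0$-semigroup of contractions. In that case it is closed and densely defined, its resolvent set contains $\cplus$, and its adjoint is m-dissipative.
\end{thm}

Let $S:\sbm{\cX\\\cU}\supset\dom S\to\sbm{\cX\\\cY}$ be linear, and let $L_S$ be the operator \eqref{eq:L} in $\cX\oplus\cU\oplus\cY$. For $g=(x,u,z,y)$ in the graph of $S$ and $\xi=(x,u,v)$, we have
\begin{align}
 2\re\ip{L_S\xi}\xi&=[g,g]-\|y-v\|^2,\label{eq:square}\\
 (\half-L_S)\xi&=(\half x-z,\;u,\;v-y).\label{eq:range}
\end{align}
Moreover, $L_S$ is the sum of the operator $(x,u,v)\mapsto(z,0,y)$ and the bounded self-adjoint operator $(x,u,v)\mapsto-\half(0,u,v)$. Hence $L_S$ is closed, or densely defined, exactly when $S$ is. In the densely defined case $\dom{L_S^*}=\{(x,u,v)\mid(x,v)\in\dom{S^*}\}$ and
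\begin{equation}\label{eq:adjoint}
 L_S^*(x,u,v)=(z',\;u'-\half u,\;-\half v),
 \qquad\text{where}\quad\bbm{z'\\u'}=S^*\bbm{x\\v}.
\end{equation}
This is $L_{S^*}$ with the last two components interchanged.

\begin{lem}\label{lem:node}
If $L_S$ is m-dissipative, then $S$ is a system node and $\cplus\subset\res A$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:LP}, $S$ is closed and $R:=(\half-L_S)^{-1}$ is bounded and everywhere defined. The main operator $A$ is dissipative, since $\ip{Ax}x=\ip{L_S\xi}\xi$ for $\xi=(x,0,0)$. By \eqref{eq:range}, the first component $x$ of $R(w,0,0)$ lies in $\dom A$ and satisfies $(\half-A)x=w$. So $A$ is m-dissipative; it generates a $C_0$-semigroup and $\cplus\subset\res A$.

Let $Tu$ be the first component of $R(0,u,0)$. Then $T\in\cB(\cU,\cX)$, and \eqref{eq:range} gives $\sbm{Tu\\u}\in\dom S$ and $\AB\sbm{Tu\\u}=\half Tu$. Put $B:=(\half-A|_\cX)T\in\cB(\cU,\cX_{-1})$, so that
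\[
 A|_\cX x+Bu=A|_\cX(x-Tu)+\half Tu .
\]
This vector lies in $\cX$ if and only if $x-Tu\in\dom A$, that is, if and only if $\sbm{x\\u}=\sbm{x-Tu\\0}+\sbm{Tu\\u}$ lies in $\dom S$. In that case it equals $\AB\sbm{x\\u}$.
\end{proof}

\begin{prop}\label{prop:key}
Let $S$ be closed and scattering dissipative. Assume that the pairs $(\half x-z,u)$, where $(x,u,z,y)$ runs over the graph of $S$, are dense in $\cX\oplus\cU$. Then:
\begin{enumerate}
\item Both $S$ and $S^*$ are system nodes, and the resolvent sets of their main operators contain $\cplus$.
\item $S$ has no proper scattering dissipative extension.
\end{enumerate}
\end{prop}

\begin{proof}
The operator $L_S$ is closed, and it is dissipative by \eqref{eq:square}. The range of $\half-L_S$ is therefore closed, and it is dense by \eqref{eq:range}, since $v$ is arbitrary. So $L_S$ is m-dissipative. By Theorem \ref{thm:LP} and \eqref{eq:adjoint}, $S$ is densely defined and $L_{S^*}$ is m-dissipative as well. Lemma \ref{lem:node} now gives assertion 1. If $S'$ is a scattering dissipative extension of $S$, then $L_{S'}$ is a dissipative extension of $L_S$. Hence $L_{S'}=L_S$ and $S'=S$.
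\end{proof}

\section{The controllable energy-preserving model}\label{sec:contr}

In this section we fix $\varphi\in\cS(\cplus;\cU,\cY)$ and prove Theorem \ref{thm:contr}.

\subsection{Construction of the model}

Put $k(\lambda)u:=K_c(\cdot,\overline\lambda)u$, so that $\ip x{k(\lambda)u}=\ip{x(\overline\lambda)}u$ for $x\in\cH_c$. By \eqref{eq:kernels},
\begin{equation}\label{eq:gram}
 (\lambda+\overline\nu)\ip{k(\lambda)u}{k(\nu)v}
 =\ip uv-\ip{\varphi(\lambda)u}{\varphi(\nu)v}
\end{equation}
for $\lambda,\nu\in\cplus$ and $u,v\in\cU$. Let $\cG$ be the closed linear span in $\cH_c\oplus\cU\oplus\cH_c\oplus\cY$ of the vectors
\begin{equation}\label{eq:gen}
 g(\lambda,u):=\big(k(\lambda)u,\;u,\;\lambda k(\lambda)u,\;\varphi(\lambda)u\big),
 \qquad\lambda\in\cplus,\ u\in\cU .
\end{equation}

\begin{thm}\label{thm:exist}
The subspace $\cG$ is the graph of an energy-preserving operator $S_c$ which satisfies the hypotheses of Proposition \ref{prop:key}. This operator is a controllable system node, its transfer function equals $\varphi$ on $\cplus$, and \eqref{eq:Sc} holds.
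\end{thm}

\begin{proof}
Identity \eqref{eq:gram} says that $[g(\lambda,u),g(\nu,v)]=0$. By linearity and continuity, $[g,g']=0$ for all $g,g'\in\cG$. Taking $g=(x,u,z,y)\in\cG$ and $g'=g(\overline\mu,v)$, with $v\in\cU$ arbitrary, we obtain
\begin{equation}\label{eq:zc}
 z(\mu)=-\mu x(\mu)-\varphi(\overline\mu)^*y+u,\qquad\mu\in\cplus .
\end{equation}
If $x=0$ and $u=0$, then $\|y\|^2=[g,g]=0$, and \eqref{eq:zc} gives $z=0$. Thus $\cG$ is the graph of a closed energy-preserving operator $S_c$. The second row of \eqref{eq:Sc} forces $\gamma_\lambda=y-\varphi(\overline\lambda)u$, and with this choice the first row is \eqref{eq:zc}.

To check the density hypothesis, let $(w,v)\in\cH_c\oplus\cU$ be orthogonal to all the pairs $\big((\half-\lambda)k(\lambda)u,\,u\big)$. Then $(\half-\mu)w(\mu)+v=0$ for all $\mu\in\cplus$. The choice $\mu=\half$ gives $v=0$, and then $w=0$ by continuity.

By Proposition \ref{prop:key}, $S_c$ is a system node whose main operator has $\cplus$ in its resolvent set. Comparing \eqref{eq:gen} with \eqref{eq:exp}, we read off that $b(\lambda)=k(\lambda)$ and $\TF(\lambda)=\varphi(\lambda)$ for $\lambda\in\cplus$. The kernel functions span a dense subspace of $\cH_c$, so $S_c$ is controllable.
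\end{proof}

\subsection{Uniqueness}

We do not require the competing operator to be a system node. This lets us use the same result for the observable model.

\begin{thm}\label{thm:unique}
Let $S:\sbm{\cX\\\cU}\supset\dom S\to\sbm{\cX\\\cY}$ be closed and energy preserving, and let $\Omega\subset\cplus$ be a right half-plane. Suppose that $h(\lambda):\cU\to\cX$, $\lambda\in\Omega$, are linear maps whose ranges span a dense subspace of $\cX$, and that
\begin{equation}\label{eq:h}
 S\bbm{h(\lambda)u\\u}=\bbm{\lambda h(\lambda)u\\\varphi(\lambda)u},
 \qquad\lambda\in\Omega,\ u\in\cU .
\end{equation}
Then there is a unitary $\Delta:\cH_c\to\cX$ such that \eqref{eq:intertw} holds, with equality of domains.
\end{thm}

\begin{proof}
The functions $\lambda\mapsto k(\lambda)u$ and $\lambda\mapsto g(\lambda,u)$ are weakly holomorphic on $\cplus$, by Lemma \ref{lem:kernels}. A vector orthogonal to their values on $\Omega$ is thus orthogonal to all their values. So the closed spans $\cH_c$ and $\cG$ are unchanged when $\lambda$ is restricted to $\Omega$.

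The form $[\cdot,\cdot]$ vanishes on the graph of $S$. By \eqref{eq:h}, this gives \eqref{eq:gram} with $h$ in place of $k$, whence $\ip{h(\lambda)u}{h(\nu)v}=\ip{k(\lambda)u}{k(\nu)v}$ for $\lambda,\nu\in\Omega$. Therefore $k(\lambda)u\mapsto h(\lambda)u$ extends to a unitary $\Delta:\cH_c\to\cX$. The operator
\[
 S':=\bbm{\Delta^*&0\\0&1_\cY}S\bbm{\Delta&0\\0&1_\cU}
\]
is closed and energy preserving. Its graph contains $g(\lambda,u)$ for $\lambda\in\Omega$, and hence it contains $\cG$. By Proposition \ref{prop:key}.2, $S'=S_c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contr}]
Theorem \ref{thm:exist} gives everything except assertion 3. Let $S$ be a controllable energy-preserving realization of $\varphi$, and choose a right half-plane $\Omega\subset\cplus\cap\res A$ on which $\TF=\varphi$. By \eqref{eq:exp} and controllability, Theorem \ref{thm:unique} applies with $h=b$.
\end{proof}

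\section{The observable co-energy-preserving model}\label{sec:obs}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
If the function $z$ in \eqref{eq:zo} belongs to $\cH_o$, then $z(\eta)\to0$ as $\re\eta\to\infty$, by \eqref{eq:decay}. This proves \eqref{eq:yo}, so $S_o$ is well defined.

Let $\widetilde S$ be the controllable model of $\tphi$. Its state space is $\cH_o$, and by \eqref{eq:gen} its graph is the closed span of the vectors
\[
 \big(K_o(\cdot,\mu)v,\;v,\;\overline\mu K_o(\cdot,\mu)v,\;\varphi(\mu)^*v\big),
 \qquad\mu\in\cplus,\ v\in\cY .
\]
Consequently, $\widetilde S^*\sbm{x\\u}=\sbm{z\\y}$ holds if and only if
\[
 \ip{\mu x(\mu)}v+\ip{\varphi(\mu)u}v=\ip{z(\mu)}v+\ip yv
\]
for all $\mu$ and $v$. This is \eqref{eq:zo}, so $S_o=\widetilde S^*$. By Theorem \ref{thm:exist} and Proposition \ref{prop:key}.1, $S_o$ is a system node, in particular densely defined, and its main operator $A_o$ satisfies $\cplus\subset\res{A_o}$. It is co-energy preserving because $S_o^*=\widetilde S$.

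Evaluating \eqref{eq:zo} at $\mu=\lambda\in\cplus$ gives
\[
 y=(\lambda x-z)(\lambda)+\varphi(\lambda)u
\]
on the graph of $S_o$. For $x=b(\lambda)u$ we have $z=\lambda x$, so $\TF(\lambda)=\varphi(\lambda)$. For $u=0$ and $x=(\lambda-A_o)^{-1}w$ we get $c(\lambda)w=w(\lambda)$, so $S_o$ is observable. This proves assertions 1 and 2.

Finally, let $S$ be any observable co-energy-preserving realization of $\varphi$; from here on $A$, $c$ and $\TF$ refer to $S$. Choose a right half-plane $\Omega\subset\cplus\cap\res A$ on which $\TF=\varphi$, and put $h(\lambda):=c(\overline\lambda)^*$ for $\lambda\in\Omega$. By observability, the ranges of these operators span a dense subspace of $\cX$. Taking the inner product of \eqref{eq:output}, at the point $\overline\lambda$, with $v\in\cY$, we find that
\[
 \ip z{h(\lambda)v}+\ip yv=\ip x{\lambda h(\lambda)v}+\ip u{\tphi(\lambda)v}
\]
for all $(x,u,z,y)$ in the graph of $S$. In other words,
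\[
 S^*\bbm{h(\lambda)v\\v}=\bbm{\lambda h(\lambda)v\\\tphi(\lambda)v},
 \qquad\lambda\in\Omega,\ v\in\cY .
\]
As $S^*$ is closed and energy preserving, Theorem \ref{thm:unique} for $\tphi$ provides a unitary $\Delta:\cH_o\to\cX$ with
\[
 S^*=\bbm{\Delta&0\\0&1_\cU}\widetilde S\bbm{\Delta^*&0\\0&1_\cY}.
\]
Taking adjoints gives assertion 3, including the equality of domains.
\end{proof}

\section{Final remarks}

The operator $L_S$ has a simple meaning, which the proofs do not use. The equations $\dot p=-\half p+f$, $e=p-f$ describe an energy-preserving first-order filter with input $f$, state $p$ and output $e$. Connect one such filter in front of $S$ and another behind it. Then $L_S$ is the main operator of the series connection, $u$ and $v$ are the states of the two filters, and the term $\|y-v\|^2$ in \eqref{eq:square} is the power leaving the second filter.

We have reproved the two realization theorems of \cite{BKSZ}. That paper also describes the extrapolation spaces of the models concretely, determines when the models are conservative, and relates them to the disk models. These further results are not needed for Theorems \ref{thm:obs} and \ref{thm:contr}, and we have not treated them.

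\end{document}
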